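# Honest inferences for the semiparametric additive isotonic regression with many components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many monotone components the semiparametric additive isotonic regression model can contain before efficient inference on a regression coefficient needs a prior bound on their size. We require a confidence bound to be honest, that is, to cover uniformly over all monotone components, however large or irregular. We also require it to be efficient whenever the additive part has bounded total variation, the isotonic covariates have a joint density bounded away from zero and infinity, and the information is nondegenerate. The linear covariates are bounded and fixed in number, the errors are sub-exponential and independent of the covariates, and no smoothness is assumed. When the directions of monotonicity are known, such a bound exists if and only if the number $J$ of components is $o(n/\log n)$. It is obtained from one quadratic program, and under normal errors its coverage is guaranteed in finite samples for every design. When the directions are unknown and the isotonic covariates are uniform on the cube, the critical number of components falls to $n^{3/4}$, up to logarithmic factors.

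*AMS subject classifications:* 62G15, 62G08, 62C20

*Keywords:* Adaptation; Honest confidence bound; Increasing dimension; Isotonic regression; Semiparametric additive model

## 1. Introduction

Consider $n$ independent observations from the model

$$Y=X'\beta+\sum_{j=1}^J h_j(W_j)+\epsilon, \tag{1.1}$$

where $X\in[-1,1]^p$, $W=(W_1,\dots,W_J)'$, each $h_j$ is monotone, and $\epsilon$ is independent of $(X,W)$. We keep $p$ fixed and let $J$ depend on $n$. Additive isotonic models go back to Bacchetti [4]. In epidemiology they describe exposures whose effects are known only to be monotone [20].

For fixed $J$, the asymptotic normality of the least squares estimate of $\beta$ was studied in [14,8,25]; see [19,21] for the components. Cheng, Zhao and Li [9] proposed empirical likelihood regions for $\beta$. They emphasized that the shape constraint removes the need for a smoothing parameter, and left the case of increasing dimension open. They took the $h_j$ to be strictly increasing, the $W_j$ pairwise independent and each $E(X\mid W_j)$ Lipschitz.

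Recent methods avoid smoothness of $E(X\mid W)$ by balancing a class of outcome functions [13,12], but they rely on a restriction on the size of that class. For constraints that are symmetric about zero, the radius cannot be learned from the data for the purpose of inference [2,3], and there is a similar obstruction for sparsity [5]. One-sided constraints can escape it [6,2,16]. This suggests a precise form of the question behind [9]: for how many components can monotonicity take the place of a prior bound, at no cost in efficiency?

We require coverage over all monotone components. We require efficiency only at regular laws, where the total variation of the additive part is bounded, $W$ has a density bounded above and below, and the information is nondegenerate. For sub-exponential errors we prove the following.

1. If the $h_j$ are known to be nondecreasing, the two requirements are compatible if and only if $J=o(n/\log n)$. If $J\log n/n\to\infty$, even the root-$n$ rate is lost, and it is lost at laws whose components all vanish.
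2. If the directions are unknown and $W$ is uniform on the cube, the requirements are compatible when $J\le c_1n^{3/4}/\log^5n$. The root-$n$ rate is lost when $J\ge c_1n^{3/4}\log n$. Here $c_1$ depends on the total variation allowed.

Thus the customary reduction to increasing components is a substantive assumption in high dimension.

Validity in the first result rests on a known principle: a linear estimator whose bias has a known sign gives a one-sided confidence bound [6,2]. Our contribution is to determine when the sign can be enforced along $J$ random orderings simultaneously at negligible cost, and to prove limits that apply to every procedure. The lower bounds use mixtures that couple the two nuisance functions, as in [22], and a decorrelation device from [11,10]. For unknown directions we also use moment matching [18] and risk estimation by sample splitting [23]. The exponent $3/4$ comes from a square-root loss of the kind found in tolerant testing [7].

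Section 2 fixes the benchmark. Sections 3 and 4 treat known and unknown directions, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2. The normal approximation benchmark

We make inference on $\beta_1$. Other linear combinations are handled by reparametrization, as in [9]. Fix $\alpha\in(0,1/2)$ and $c\in(0,1/2]$. Throughout, $\epsilon$ has mean zero and unknown variance $\sigma^2>0$, and $E\exp(c|\epsilon|/\sigma)\le1/c$. We write $\ell=\log n$ and $\operatorname{osc}f=\sup f-\inf f$. We consider two models.

- $\mathcal P^\uparrow$: every $h_j$ is nondecreasing, and the law of $(X,W)$ is arbitrary.
- $\mathcal P^\pm$: every $h_j$ is monotone in some direction, $W$ is uniform on $(0,1)^J$, and the law of $X$ given $W$ is arbitrary.

Neither model bounds the $h_j$.

Let $\tilde X$ be the residual of $X$ after $L_2(P)$ projection on the additive functions of $W$, and put

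$$A=E\tilde X\tilde X',\qquad s_n=\sigma\{(A^{-1})_{11}/n\}^{1/2}.$$

This is the efficient standard error under normal errors, and it is the one in [8,9] when the $W_j$ are pairwise independent. Let $\mathcal R(T)$ be the set of laws satisfying the following conditions.

**R1.** $W$ has a density on $(0,1)^J$ with values in $[c,1/c]$.

**R2.** The smallest eigenvalue of $A$ is at least $c$.

**R3.** $\sum_j\operatorname{osc}h_j\le T\sigma$.

An upper confidence bound $U_n$ is *honest* over $\mathcal P$ if

$$\liminf_n\inf_{P\in\mathcal P}P(\beta_1\le U_n)\ge1-\alpha .$$

It is *efficient* on $\mathcal R$ if, for every $t>0$,

$$\liminf_n\inf_{P\in\mathcal R}P(U_n<\beta_1+ts_n)\ge\Phi(t-z_\alpha), \tag{2.1}$$

where $z_\alpha=\Phi^{-1}(1-\alpha)$. The right side is what the normal approximation bound $\hat\beta_1+z_\alpha s_n$ achieves when $\hat\beta_1\sim N(\beta_1,s_n^2)$. At the other extreme, $U_n$ *misses the root-$n$ rate* on $\mathcal R$ if, for every $t>0$,

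$$\liminf_n\sup_{P\in\mathcal R}P(U_n\ge\beta_1+ts_n)\ge1-\alpha .$$

A lower confidence bound is obtained by changing the sign of $X_1$, and the two bounds form an interval. Our negative results need honesty only within the class $\mathcal G$ of laws with uniform $W$ and $N(0,1)$ errors.

## 3. The confidence bound under known directions

Let $\mathbf X$ be the $n\times p$ design matrix, $\mathbf Y$ the response vector and $\mathbf h=(\sum_jh_j(W_{ij}))_{i\le n}$. For $v\in\mathbb R^n$ put

$$S_j(v,t)=\sum_iv_i1(W_{ij}>t).$$

If $\sum_iv_i=0$, summation by parts over the ordered values $W_{(k)j}$ gives

$$v'\mathbf h=\sum_j\sum_{k<n}S_j(v,W_{(k)j})\{h_j(W_{(k+1)j})-h_j(W_{(k)j})\}. \tag{3.1}$$

Define

$$q=\log\{e+n/(J\ell)\},\qquad \lambda=q\{(J+\ell)\ell\}^{1/2}.$$

Let $e_k$ be the $k$th unit vector, and let $v$ minimize $\|v\|^2$ subject to

$$\mathbf X'v=e_1,\quad \sum_iv_i=0,\quad \|v\|_\infty\le n^{-3/4},\quad 0\le S_j(v,t)\le\lambda/n\ \text{ for all }j,t. \tag{3.2}$$

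This quadratic program has $O(nJ)$ linear constraints and involves no unknown quantity.

To estimate $\sigma$, divide the observations, for each $j$, into consecutive blocks of size $4J$ in the order of $W_j$. Ties are broken by index, and the last block may be shorter. Regress $\mathbf Y$ on $\mathbf X$, $v$ and all the block indicators. Let $\hat\sigma^2$ be the residual mean square. It has at least $3n/4-p-2$ degrees of freedom, which we assume is positive. With $t_\alpha$ the corresponding upper Student quantile, set

$$U_n^\uparrow=v'\mathbf Y+t_\alpha\hat\sigma\|v\|.$$

Set $U_n^\uparrow=\infty$ if (3.2) is infeasible.

**Theorem 3.1.** *(i) For every sequence $J$, the bound $U_n^\uparrow$ is honest over $\mathcal P^\uparrow$. Under normal errors its coverage, conditionally on the covariates, is at least $1-\alpha$ in finite samples.*

*(ii) If $J\log n=o(n)$ and $T_n\lambda=o(\sqrt n)$, then $U_n^\uparrow$ is efficient on $\mathcal P^\uparrow\cap\mathcal R(T_n)$.*

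Given the first condition in (ii), the second holds for every bounded sequence $T_n$. It also holds whenever $JT_n^2\log^4n=o(n)$. The procedure does not use $T_n$. It depends on $W$ only through ranks, so R1 need only hold after increasing transformations of the coordinates.

**Theorem 3.2.** *Let $U_n$ be any bound that is honest over $\mathcal P^\uparrow\cap\mathcal G$.*

*(i) If $J\log n/n\not\to0$, then $U_n$ is not efficient on $\mathcal G\cap\mathcal R(0)$.*

*(ii) If $J\log n/n\to\infty$, then $U_n$ misses the root-$n$ rate on $\mathcal G\cap\mathcal R(0)$.*

*(iii) If $J\to\infty$, $J\le n$ and $JT_n^2/n\to\infty$, then $U_n$ misses the root-$n$ rate on $\mathcal P^\uparrow\cap\mathcal G\cap\mathcal R(T_n)$.*

By (iii), the range of $T_n$ in Theorem 3.1 is optimal up to logarithms when $J\to\infty$. For fixed $T$ there is no gap.

**Corollary 3.1.** *Fix $T\ge0$. A bound that is honest over $\mathcal P^\uparrow$ and efficient on $\mathcal P^\uparrow\cap\mathcal R(T)$ exists if and only if $J=o(n/\log n)$.*

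The threshold has a simple interpretation. A monotone cone contains about $\log n$ nearly orthogonal steps, one for each geometric distance from the boundary, and its statistical dimension is of the same order [1]. Each component therefore costs about $\log n$ parameters, even when it is zero.

## 4. The confidence bound under unknown directions

Without the directions, the bias in (3.1) has no known sign and must be bounded from the data. Put

$$d(t)=\min(t,1-t),\qquad \tau=1/(J\ell),\qquad \Lambda=J^{1/2}\ell^3 .$$

For $k\le p$, let $v^{(k)}$ minimize $\|v\|^2$ among the vectors that vanish at observations with $W_i\notin(\tau,1-\tau)^J$ and satisfy

$$\mathbf X'v=e_k,\quad\sum_iv_i=0,\quad\|v\|_\infty\le n^{-3/4},\quad|S_j(v,t)|\le\Lambda d(t)^{1/2}/n \tag{4.1}$$

for all $j$ and $t\in[0,1]$. Define $\hat\sigma$ as before, using $v^{(1)}$.

Let $\Psi=\min(d^{1/2},\tau^{-1/2}d)$ and $\psi=-\Psi'$. Take four disjoint parts of the sample, numbered $0,\dots,3$, each of size $\lfloor n/4\rfloor$. For $b\in\mathbb R^p$ carry out the following steps.

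1. Let $[y_-,y_+]$ be the range of $Y_i-X_i'b$ in part 0, and let $\rho(b)=y_+-y_-$. Clip each $Y_i-X_i'b$ to this interval and subtract $y_-$, obtaining $R_i(b)\in[0,\rho(b)]$.
2. For $k=1,2,3$, let $\hat\mu_k(b)\in\mathbb R^J$ be the average of $(\psi(W_{ij})R_i(b))_{j\le J}$ over part $k$.
3. Soft-threshold the coordinates of $\hat\mu_1(b)$ at level $\rho(b)\ell^2/\sqrt n$, obtaining $\tilde\mu(b)$. Put $\hat D(b)=\{\hat\mu_2(b)-\tilde\mu(b)\}'\{\hat\mu_3(b)-\tilde\mu(b)\}$.

Our estimated bound on the bias is

$$B(b)=\frac{2\Lambda}{n}\Big[\|\tilde\mu(b)\|_1+(2J)^{1/2}\big\{\hat D(b)_++\rho(b)^2J^{1/2}\ell^2/n\big\}^{1/2}\Big].$$

Let $U_n^\pm$ be the supremum of $b_1$ over all $b$ such that

$$\begin{aligned}
b_1&\le v^{(1)\prime}\mathbf Y+z_\alpha\hat\sigma\|v^{(1)}\|+B(b),\\
|b_k-v^{(k)\prime}\mathbf Y|&\le\ell\hat\sigma\|v^{(k)}\|+B(b),\qquad k=1,\dots,p .
\end{aligned} \tag{4.2}$$

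Set $U_n^\pm=\infty$ if one of the programs is infeasible. For a bounded sequence $T_n\ge0$ define

$$J_n^*=\min\{n^{3/4}T_n^{-1/2},\ n^{4/5}\}.$$

**Theorem 4.1.** *If $T_n$ is bounded and $J\le J_n^*/\log^5n$, then $U_n^\pm$ is honest over $\mathcal P^\pm$ and efficient on $\mathcal P^\pm\cap\mathcal R(T_n)$.*

**Theorem 4.2.** *If $T_n$ is bounded and $J\ge J_n^*\log n$, then every bound that is honest over $\mathcal P^\pm\cap\mathcal G$ misses the root-$n$ rate on $\mathcal P^\pm\cap\mathcal G\cap\mathcal R(T_n)$.*

The critical exponent is thus $3/4$ for fixed $T>0$ and $4/5$ for $T=0$. These barriers arise only when the directions and a bound are both missing. Indeed, if R3 were known to hold for a fixed $T$, the weights (3.2) would have bias at most $T\sigma\lambda/n$ whatever the directions. This is negligible for all $J=o(n/\log n)$.

## 5. Conclusion

Under the conditions of Section 2, knowing the directions of monotonicity replaces a prior bound at no asymptotic cost exactly when $J=o(n/\log n)$. Monotonicity in unknown directions does so only for polynomially fewer components. Large components are not the cause of either barrier: those used to prove Theorems 3.2(i), 3.2(ii) and 4.2 have supremum norm $O(n^{-1/2})$.

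Several questions remain. Condition R1 allows only limited dependence when $J$ is large, although it is not needed for the coverage of $U_n^\uparrow$. Section 4 assumes a uniform design and leaves a logarithmic gap. We have not decided whether the root-$n$ rate, without efficiency, is attainable throughout $J\asymp n/\log n$. The constants in both procedures were chosen for the proofs, and we have not studied their numerical performance.

## Appendix

We argue along an arbitrary sequence of laws in the relevant class, which gives uniformity. In the upper bounds, $C$ denotes constants depending only on $c$ and $p$. "With high probability" means with probability tending to one.

Call a right-continuous process $Z$ on $[0,1]$ a *Bernstein bridge* if $Z(0)=Z(1)=0$ and, for all closed intervals $I$ and all $x\ge1$,

$$P\big[\operatorname{osc}_IZ>C\{(n|I|x)^{1/2}+x\}\big]\le Ce^{-x}. \tag{A.1}$$

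Here is the basic example. Let $(u_i,V_i)$ be at most $n$ i.i.d. pairs, where $V$ has density at most $C$ on $(0,1)$, $E(u\mid V)=0$ and $E(e^{|u|}\mid V)\le C$. Then

$$Z(t)=\sum_iu_i\{1(V_i>t)-(1-t)\} \tag{A.2}$$

is a Bernstein bridge. Indeed, $t\mapsto\sum_iu_i1(s<V_i\le t)$ is a martingale, and $E\exp\{yu1(V\in I)\}\le\exp(Cy^2|I|)$ for $|y|\le1/2$. Doob's exponential inequality bounds this part of $Z$, and Bernstein's inequality bounds $|I||\sum_iu_i|$.

**Lemma A.1.** *Let $(X_i,W_i)$, $i\le n_0$, be i.i.d. and satisfy R1, where $n/2\le n_0\le n$. Suppose that one of the following holds:*

*(a) $J\ell=o(n)$, $a_-\equiv m:=\lceil q^{1/2}\ell\rceil$ and $a_+\equiv\lambda$;*

*(b) $J\ell^3\le n$ and $a_-(t)=a_+(t)=\ell^2\{1+Jd(t)\}^{1/2}$.*

*Let $Z_1,\dots,Z_J$ be Bernstein bridges, with any dependence, and let $\theta\in\mathbb R^p$ be a unit vector. There is $\delta_n\to0$ such that, with high probability, some $w\in\mathbb R^{n_0}$ satisfies*

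$$\sum_iw_i=0,\qquad\max_i|w_i-\theta'\tilde X_i|\le\delta_n,\qquad-\delta_na_-\le S_j(w,\cdot)+Z_j\le\delta_na_+\ \text{ for all }j .$$

**Proof.** Consider the vector space of functions $f(x)=c_0+\sum_jf_j(x_j)$ on $(0,1)^J$, where

$$f_j(x_j)=\sum_kc_{jk}\{1(x_j>t_k)-(1-t_k)\}$$

is a finite sum over distinct rational $t_k\in(0,1)$. Define

$$Z(f)=\sum_{j,k}c_{jk}Z_j(t_k),\qquad \operatorname{pen}(f)=\sum_{j,k}\{c_{jk}^+a_+(t_k)+c_{jk}^-a_-(t_k)\},$$

and $N(f)=n_0E|f(W)|+\operatorname{pen}(f)$. The main task is to prove

$$E\sup_{N(f)\le1}Z(f)\to0 . \tag{A.3}$$

*Step 1: a curve just below each bridge.* Put

$$\omega(t)=\min\{m/n+d(t),\,q(J+\ell)/n\}\ \text{ in case (a)},\qquad \omega(t)=\ell^2\{1+Jd(t)\}/n\ \text{ in case (b)}.$$

For large $n$, $\omega$ is 1-Lipschitz and less than one. Partition $[0,1]$ into the maximal dyadic intervals $I$ with $|I|\le\min_I\omega$. Maximality gives $\omega/4\le|I|\le\omega$ on the closure of $I$. Hence adjacent lengths differ by a factor of at most four, and the number $K$ of intervals is at most $4\int1/\omega$.

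In case (a) this gives $JK\le C(J\ell+n/q)$, and $q\to\infty$. In case (b) it gives $JK\le Cn/\ell$. In both cases,

$$JK=o(n),\qquad \min_In|I|/\ell\to\infty .$$

Let $M_{jI}$ be the oscillation of $Z_j$ on the closure of $I$. By (A.1), $EM_{jI}^2\le Cn|I|$. A union bound also gives $M_{jI}\le\Xi(n|I|\ell)^{1/2}$ for all $j$ and $I$, where $E\Xi\le C$.

Let $G_j$ be continuous and linear on each $I$, with $G_j(0)=G_j(1)=0$. At the common endpoint $t$ of two intervals $I,I'$, set

$$G_j(t)=Z_j(t)-\max(M_{jI},M_{jI'}).$$

Write $M_{jI}^*$ for the largest of the oscillations on $I$ and its neighbours. On $I$ we have $Z_j-G_j\le2M_{jI}^*$ and $|G_j'|\le2M_{jI}^*/|I|$. Moreover $Z_j-G_j\ge0$, except on the two end intervals, where $Z_j-G_j\ge-M_{jI}$. It follows that

$$-\Delta_1a_-\le Z_j-G_j\le\Delta_1a_+,$$

with $\Delta_1=C\Xi q^{-1/4}$ in case (a) and $\Delta_1=C\Xi\ell^{-1/2}$ in case (b). Put $g_j=-G_j'/n$ and

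$$\Delta_2=\max_j\|g_j\|_\infty+\Big(\sum_j\int g_j^2\Big)^{1/2}.$$

Then

$$E\Delta_2\le C(\ell/\min_In|I|)^{1/2}+C(JK/n)^{1/2}\to0 .$$

Since $\sum_kc_{jk}G_j(t_k)=n\int g_jf_j$, we have

$$Z(f)\le\Delta_1\operatorname{pen}(f)+n\sum_j\int g_jf_j . \tag{A.4}$$

*Step 2: summing over the components.* We use an estimate of the type in [15]. Hold the $g_j$ fixed, and let $E_0$ denote integration over the unit cube. By Markov's inequality, the event $\{\sum_{k\ne j}g_k(x_k)^2\le2\Delta_2^2\}$ has probability at least $1/2$. It is independent of $x_j$, and it implies $\sum_kg_k^2\le3\Delta_2^2$. Hence

$$\sum_j\int|g_jf_j|\le2E_0\Big\{1\Big(\sum_kg_k^2\le3\Delta_2^2\Big)\sum_j|g_jf_j|\Big\}\le2\sqrt3\,\Delta_2E_0\Big(\sum_jf_j^2\Big)^{1/2}.$$

By the Marcinkiewicz–Zygmund inequality and R1, the last expectation is at most $CE_0|f-c_0|\le CE|f(W)|$. Together with (A.4), this proves (A.3).

*Step 3: the residuals.* Let $u=\theta'\tilde X$. By R1 we can write $u=\theta'X-c^\circ-\sum_jf_j^\circ(W_j)$, where $\int f_j^\circ=0$ and $(c^\circ)^2+\sum_j\int(f_j^\circ)^2\le C$. We have $E(u\mid W_j)=0$, and the conditional density of the other coordinates given $W_j$ is at most $c^{-2}$. Therefore

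$$|f_j^\circ(W_j)|=\Big|E\Big(\theta'X-c^\circ-\sum_{k\ne j}f_k^\circ(W_k)\,\Big|\,W_j\Big)\Big|\le C.$$

Under $E_0$ the $f_k^\circ$ are independent, centred and bounded, with bounded total variance. It follows that $E(e^{|u|}\mid W_j)\le C$.

Thus (A.3) applies to the bridges (A.2) built from $(u_i,W_{ij})$. Since $|c_0|\le CN(f)/n$ and $E|\sum_iu_i|\le C\sqrt n$, we get

$$E\sup_{N(f)\le1}\sum_iu_if(W_i)\to0 .$$

The same holds with independent random signs in place of the $u_i$. Symmetrization and the one-sided contraction inequality [17, Chapter 4] then give

$$E\sup_{N(f)\le1}\Big\{n_0E|f(W)|-\sum_i|f(W_i)|\Big\}\to0 .$$

So, with high probability, $N(f)\le2\{\sum_i|f(W_i)|+\operatorname{pen}(f)\}$ for all $f$. For some $\delta_n\to0$ we conclude that, with high probability,

$$\sum_iu_if(W_i)-\delta_n\sum_i|f(W_i)|+Z(f)-\delta_n\operatorname{pen}(f)\le0\quad\text{for all }f .$$

*Step 4: duality.* The first two terms equal the minimum of $\sum_iw_if(W_i)$ over the compact box $\|w-u\|_\infty\le\delta_n$, and $\operatorname{pen}$ is convex. By the minimax theorem, a single $w$ in this box satisfies

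$$\sum_iw_if(W_i)+Z(f)\le\delta_n\operatorname{pen}(f)\quad\text{for all }f.$$

Taking $f=\pm1$ gives $\sum_iw_i=0$. Taking $f$ to be plus or minus one centred step gives the remaining inequalities at rational $t$. Right continuity extends them to all $t$. □

**Lemma A.2.** *Assume R1 and R2.*

*(a) If $J\ell=o(n)$, then (3.2) is feasible with high probability, and $n\|v\|^2\le(A^{-1})_{11}+o_P(1)$.*

*(b) If $J\ell^3\le n$, then the programs (4.1) are feasible with high probability, and $n\|v^{(k)}\|^2\le(A^{-1})_{kk}+o_P(1)$.*

**Proof.** Take $\tau=3m/(cn)$ in case (a) and $\tau=1/(J\ell)$ in case (b), so that $J\tau\to0$. Call an observation *inner* if $W_i\in(\tau,1-\tau)^J$. All but $o_P(n)$ observations are inner. After rescaling to the unit cube, their conditional law satisfies R1 with $c^2$ in place of $c$. Let $A^\circ$ be the matrix $A$ for this law.

For a unit vector $\theta$, take the centred components of the additive projection of $\theta'X$ under the inner law, and extend them by zero outside $(\tau,1-\tau)$. By the bounds in Step 3 above, the resulting residual has conditional second moment at most $C$ given any $W_j$. Therefore

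$$\theta'A\theta\le\theta'A^\circ\theta+CJ\tau . \tag{A.5}$$

Let $\tilde{\mathbf X}$ contain the residuals under the inner law in the inner rows, and zeros elsewhere. Then both $\mathbf X'\tilde{\mathbf X}/n$ and $\tilde{\mathbf X}'\tilde{\mathbf X}/n$ equal $A^\circ+o_P(1)$.

*Case (a).* We use a few observations near the boundary to remove the negative slack left by Lemma A.1. Mark each observation that is not inner with probability $c/p_W(W_i)$, where $p_W$ is the density of $W$. The marked observations are then uniformly distributed on the outer region.

Call a marked observation an upper candidate for $j$ if $W_{ij}\ge1-\tau$ and all its other coordinates lie in $(\tau,1-\tau)$. Define lower candidates similarly. Each of the $2J$ candidate counts is binomial with mean $3m(1-2\tau)^{J-1}\ge2m$ for large $n$. All of them are therefore at least $m$, except with probability at most $2Je^{-m/4}\to0$.

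For each $j$, give weight $+1$ to the first $m$ upper candidates and $-1$ to the first $m$ lower candidates. Give weight zero to the other outer observations. Condition on which observations are inner and which are candidates of each type.

For $t\in[\tau,1-\tau]$, the selected candidates for $j$ contribute exactly $m$ to $S_j(w,t)$. Let $Z_j(t)$ be the contribution of those selected for the other coordinates. Their $j$th coordinates are i.i.d. uniform on $(\tau,1-\tau)$. Pair the positive weights with the negative ones. Each pair contributes a symmetric process, so it can be multiplied by an independent sign without changing the law of $Z_j$. After rescaling, $Z_j$ is thus distributed as a difference of two processes (A.2), and is a Bernstein bridge.

Choose the inner weights by Lemma A.1. On $[\tau,1-\tau]$ this gives

$$(1-\delta_n)m\le S_j(w,t)\le m+\delta_n\lambda .$$

Outside that interval, $0\le S_j(w,t)\le m$ by construction. Note that $m=o(\lambda)$ and $Jm=o(n)$. For each unit vector $\theta$ we have therefore found, with high probability, a vector $w_\theta$ with sum zero such that

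$$0\le S_j(w_\theta,\cdot)\le o(\lambda),\qquad\|w_\theta\|_\infty=O_P(\ell),\qquad\|w_\theta-\tilde{\mathbf X}\theta\|=o_P(\sqrt n).$$

A bounded nonnegative combination $w$ of the $2p$ vectors $w_{\pm e_k}$ is within $o_P(\sqrt n)$ of $\tilde{\mathbf X}(A^\circ)^{-1}e_1$. It satisfies $\mathbf X'w/n=e_1+o_P(1)$. By R2 and (A.5), the convex hull of the vectors $\mathbf X'w_{\pm e_k}/n=\pm A^\circ e_k+o_P(1)$ contains a fixed ball about zero with high probability. Adding a nonnegative combination with coefficients $o_P(1)$ therefore makes $\mathbf X'w/n=e_1$ exactly. Now $w/n$ is feasible, and $\|w\|^2/n=\{(A^\circ)^{-1}\}_{11}+o_P(1)$. The claim follows from (A.5).

*Case (b).* Give weight zero to all outer observations, and apply Lemma A.1 with $Z_j=0$. On $[\tau,1-\tau]$ we have $1\le J\ell d(t)$, so the rescaled envelope is at most $C\ell^{5/2}\{Jd(t)\}^{1/2}=o(\Lambda)d(t)^{1/2}$. Outside this interval $S_j=0$. The same combination argument completes the proof. □

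We next describe the mixtures used in the lower bounds. Let $\varphi_1,\dots,\varphi_K$ be functions on $(0,1)$ with mean zero, variance one and Gram matrix $\Gamma\preceq3I$. Put $N=JK$ and suppose that, for a constant $\nu>0$,

$$N\ge\nu n,\qquad\sup_x\sum_k|\varphi_k(x)|=o(\sqrt N). \tag{A.6}$$

This forces $J\to\infty$. Fix $\pi,\gamma\in(0,1/2)$ and $\kappa>0$. For independent Bernoulli$(\pi)$ variables $\xi_{jk}$, define

$$F(x)=\frac{\sum_{j,k}\xi_{jk}\varphi_k(x_j)}{\{N\pi(1-\pi)\}^{1/2}},\qquad\bar F=E_\xi F,\qquad g=F-\bar F .$$

Given $\xi$, let $W$ be uniform, and let $X_1\in\{-1,1\}$ have conditional mean $-\tanh\{\gamma g(W)\}$. Let the other coordinates of $X$ be independent random signs, and let

$$Y=tn^{-1/2}\{X_1+\kappa F(W)\}+\epsilon,\qquad\epsilon\sim N(0,1).$$

Write $Q_t$ for the law of the sample, averaged over $\xi$. Under $Q_t$ we have $\beta_1=t/\sqrt n$.

**Lemma A.3.** *Assume (A.6). With prior probability tending to one, $A$ is diagonal with entries at least $1-2\gamma^2$. Moreover:*

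*(i) For every $\nu>0$ there are $\pi,\gamma,\kappa$ such that, for every $t>0$ and all events $E_n$ with $\liminf Q_t(E_n)\ge1/2$,*

$$\liminf Q_0(E_n)\ge\tfrac14\exp\{-(1-3\gamma^2)t^2/2-2t\}.$$

*(ii) For every $t,\eta>0$ there are $\nu,\pi,\gamma,\kappa$ such that $\limsup\|Q_t-Q_0\|_{TV}\le\eta$.*

**Proof.** Given $\xi$, the pair $(g(W),\bar F(W))$ is a sum of $J$ independent centred terms that are uniformly $o(1)$. The law of large numbers over $j$ gives $E(g^2\mid\xi)\to1$ and $E(g\bar F\mid\xi)\to0$ in probability. Also $E\bar F^2\le6\pi$. The first assertion follows because $A_{11}\ge1-\gamma^2E(g^2\mid\xi)$.

From now on, $F$ and $g$ also denote their vectors of values at the sample, and $\mathbf x$ is the first column of $\mathbf X$. The conditional central limit theorem, the boundedness of the second moments, and Chebyshev's inequality give

$$\mathbf x'F/n\to-\mu_\gamma\ \text{ in }L_1,\qquad\mu_\gamma=E\{Z\tanh(\gamma Z)\},\quad Z\sim N(0,1). \tag{A.7}$$

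Note that $\mu_\gamma/\gamma\to1$ as $\gamma\to0$.

*Step 1: reduction to a normal shift.* Following [11,10], we reveal a little extra information about $g$. Choose $\delta>0$, depending on $n$, such that $\delta\|g\|^2\le1$ always. Let $\mathcal D_k$ consist of the covariates and $k$ observations $\delta^{1/2}g+N(0,I)$ with independent noises. Let $\Sigma_k=\operatorname{Cov}(g\mid\mathcal D_k)$.

Given $\mathcal D_k$, linear prediction from the next observation leaves the error covariance $\Sigma_k(I+\delta\Sigma_k)^{-1}$. Hence

$$E\operatorname{tr}\Sigma_k-E\operatorname{tr}\Sigma_{k+1}\ge\tfrac12\delta E\operatorname{tr}\Sigma_k^2 .$$

Since $E\operatorname{tr}\Sigma_0\le n$, some $k$ with $k\delta\le n^{-1/2}$ satisfies $E\operatorname{tr}\Sigma_k^2\le2n^{3/2}$. Fix this $k$, and put

$$\mathcal D=\mathcal D_k,\qquad\hat g=E(g\mid\mathcal D),\qquad\tilde{\mathbf x}=\mathbf x+\kappa(\bar F+\hat g).$$

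The law of $\mathcal D$ does not depend on $t$. Under $Q_t$,

$$\mathbf Y=t\tilde{\mathbf x}/\sqrt n+\zeta+\epsilon,\qquad \zeta=\kappa t(g-\hat g)/\sqrt n.$$

Let $\bar Q_t$ be the joint law of $(\mathcal D,\mathbf Y)$ with $\zeta$ omitted. We have $E\|\zeta\|^2\le\kappa^2t^2$. If $\zeta^*$ is a conditionally independent copy of $\zeta$ given $\mathcal D$, then $E(\zeta'\zeta^*)^2=O(n^{-1/2})$.

Replacing $\zeta$ by $\zeta_R=\zeta1(\|\zeta\|\le R)$ changes $Q_t$ by at most $\kappa^2t^2/R^2$ in total variation. The chi-squared divergence of the modified law from $\bar Q_t$ is $E\exp(\zeta_R'\zeta_R^*)-1$, which tends to zero by bounded convergence. Letting $R\to\infty$ gives

$$\|Q_t-\bar Q_t\|_{TV}\to0 . \tag{A.8}$$

*Step 2: the size of the shift.* Let $\hat\xi$ be the posterior mean, given $\mathcal D$, of the standardized vector $\xi$. Fix a pair $(j,k)$ and reveal all other coordinates of $\xi$. This can only increase $E\hat\xi_{jk}^2$. Let $p_0,p_1$ be the densities of $\mathcal D$ for $\xi_{jk}=0,1$. The second moment of the resulting posterior mean is

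$$\pi(1-\pi)\int\frac{(p_1-p_0)^2}{\pi p_1+(1-\pi)p_0}\le\pi\chi^2(p_1,p_0).$$

Changing $\xi_{jk}$ shifts $g(W)$ by $\Delta=\varphi_k(W_j)\{N\pi(1-\pi)\}^{-1/2}$, which is uniformly $o(1)$. Given $W$, the chi-squared divergence for one observation is at most $\{\gamma^2+o(1)\}\Delta^2$. This includes the extra information, whose total precision is at most $n^{-1/2}$. Averaging over $W$ and taking the product over the observations gives

$$\chi^2(p_1,p_0)\le\exp\Big[\frac{n\{\gamma^2+o(1)\}}{N\pi(1-\pi)}\Big]-1 .$$

Since $y(e^{x/y}-1)$ decreases in $y>0$,

$$\limsup E\|\hat\xi\|^2/n\le D:=\nu\pi\Big[\exp\Big\{\frac{\gamma^2}{\nu\pi(1-\pi)}\Big\}-1\Big].$$

Write $\hat g=M\hat\xi$, where the $n\times N$ matrix $M$ has entries $\varphi_k(W_{ij})/\sqrt N$. By (A.6), each diagonal entry of $MM'$ has mean one and variance $o(1)$. Each off-diagonal entry has second moment $J\operatorname{tr}\Gamma^2/N^2\le3/N$. Thus $E\|MM'-I\|_F^2\le3n/\nu+o(n)$.

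The matrix $\Omega=E(\hat\xi\hat\xi'\mid W_1,\dots,W_n)$ satisfies $0\preceq\Omega\preceq I$. The nonzero eigenvalues of $M'M$ and $MM'$ agree, so

$$\operatorname{tr}(M'M\Omega)\le\operatorname{tr}\Omega+\operatorname{tr}\{(M'M-I)_+\Omega\}\le\operatorname{tr}\Omega+\|MM'-I\|_F(\operatorname{tr}\Omega)^{1/2}.$$

Let $H=\|\bar F+\hat g\|^2/n$. As $\hat g$ has mean zero given $W_1,\dots,W_n$, we obtain

$$\limsup EH\le H_0:=6\pi+D+(3D/\nu)^{1/2}.$$

Taking conditional expectations in (A.7) shows that

$$G:=\|\tilde{\mathbf x}\|^2/n=1-2\kappa\mu_\gamma+\kappa^2H+o_{L_1}(1).$$

*Step 3: choice of constants.* For (i), take $\pi=1/200$. Then take $\gamma$ so small that $H_0\le1/20$ and $4\mu_\gamma^2>3\gamma^2$, and set $\kappa=4\mu_\gamma$. By Markov's inequality, $H\le1/4$ with probability at least $4/5-o(1)$. Hence $G\le1-3\gamma^2$ with probability at least $4/5-o(1)$.

Under $\bar Q_t$ we have $\log(d\bar Q_t/dQ_0)=t^2G/2+tG^{1/2}Z$, with $Z$ standard normal. By (A.8), the event $E_n\cap\{G\le1-3\gamma^2,\ Z\le2\}$ eventually has $\bar Q_t$-probability at least $1/4$. A change of measure proves (i).

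For (ii), set $\kappa=\mu_\gamma/H_0$, so that $\limsup EG\le1-\mu_\gamma^2/H_0$. As $\nu\to\infty$, $H_0\to6\pi+\gamma^2/(1-\pi)$. We can therefore make $\limsup EG$ arbitrarily small by choosing first $\gamma$ small, then $\pi$ small, and then $\nu$ large. The claim follows from (A.8) and $\|\bar Q_t-Q_0\|_{TV}\le tEG^{1/2}$. □

**Proof of Theorem 3.1.** Condition on the covariates and suppose that (3.2) is feasible. By (3.1), $v'\mathbf h\ge0$, and

$$U_n^\uparrow-\beta_1=v'\mathbf h+v'\epsilon+t_\alpha\hat\sigma\|v\| . \tag{A.9}$$

Let $\Pi$ be the residual projection defining $\hat\sigma$. Under normal errors, $\|\Pi\mathbf Y\|^2/\sigma^2$ is independent of $v'\epsilon$, because $\Pi v=0$. It is noncentral chi-squared, hence stochastically at least as large as the central one. This proves the finite-sample statement.

For general errors, $\mathbf X'v=e_1$ gives $\|v\|\ge n^{-1/2}$, so $\|v\|_\infty/\|v\|\le n^{-1/4}$. By the Berry–Esseen theorem, $Z_n=v'\epsilon/(\sigma\|v\|)$ tends to $N(0,1)$ uniformly. Let $u$ be the unit vector along $\Pi\mathbf h$, or zero if $\Pi\mathbf h=0$. Then

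$$\|\Pi\mathbf Y\|^2\ge\|\Pi\epsilon\|^2-(u'\epsilon)^2=\sigma^2\{\operatorname{tr}\Pi+O_P(\sqrt n)\}.$$

Thus $\hat\sigma\ge\sigma\{1-o_P(1)\}$ uniformly in $\mathbf h$, and (i) follows.

For (ii), replacing $h_j$ by its block averages changes its vector of values by at most $2J^{1/2}\operatorname{osc}h_j$ in norm. Hence $\|\Pi\mathbf h\|\le2J^{1/2}T_n\sigma=o(\sigma\sqrt n)$, and $\hat\sigma/\sigma\to1$ in probability. By (3.1), $v'\mathbf h\le T_n\sigma\lambda/n=o(\sigma/\sqrt n)$. So (A.9) equals $\sigma\|v\|\{Z_n+z_\alpha+o_P(1)\}$. Lemma A.2 gives $\sigma\|v\|\le s_n\{1+o_P(1)\}$, which proves (2.1). □

**Proof of Theorem 3.2.** For (i) and (ii), let $K=\lfloor\log_4\sqrt n\rfloor$, and let $\varphi_k$ be the standardized indicator of $(1-4^{-k},1)$. Then $0\le\Gamma_{kk'}\le2^{-|k-k'|}$, so $\Gamma\preceq3I$. Also $\sum_k|\varphi_k|=O(n^{1/4})$. These functions are nondecreasing and $\xi_{jk}\ge0$. Thus $Q_t$ is a mixture over $\mathcal P^\uparrow\cap\mathcal G$, and

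$$\liminf Q_t(U_n\ge t/\sqrt n)\ge1-\alpha .$$

Under $Q_0$, with prior probability tending to one, the law belongs to $\mathcal R(0)$ and $s_n^2\le\{n(1-2\gamma^2)\}^{-1}\le2/n$.

In case (i), (A.6) holds for some $\nu$ along a subsequence. Choose the constants by Lemma A.3(i). Efficiency would imply

$$\limsup Q_0(U_n\ge t/\sqrt n)\le1-\Phi\{t(1-2\gamma^2)^{1/2}-z_\alpha\},$$

which contradicts that lemma for large $t$.

In case (ii), (A.6) holds eventually for every $\nu$. Lemma A.3(ii) gives $\liminf Q_0(U_n\ge t/\sqrt n)\ge1-\alpha-\eta$. Since $t$ and $\eta$ are arbitrary, (ii) follows.

For (iii), fix $t$ and $\eta$, take the constants from Lemma A.3(ii), and let $K=\lceil\nu n/J\rceil$. Let $\varphi_k$ equal $\sqrt K$ on the first half of $[(k-1)/K,k/K)$, $-\sqrt K$ on its second half, and zero elsewhere. Then $\Gamma=I$, and (A.6) holds because $J\to\infty$.

Let $r(x)$ be $\lfloor2Kx\rfloor/(2K)$ minus its mean. Under both $Q_t$ and $Q_0$, add

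$$n^{-1/2}\sum_j\vartheta_jr(W_j) \tag{A.10}$$

to the response. This does not increase their total variation distance. Before the addition, each component under $Q_t$ is a step function whose jumps occur at multiples of $1/(2K)$ and have size at most $2\kappa t\{nJ\pi(1-\pi)\}^{-1/2}$. After the addition, it is therefore monotone in the direction of $\vartheta_j$ whenever

$$|\vartheta_j|\ge a:=4\kappa tK\{J\pi(1-\pi)\}^{-1/2}\asymp nJ^{-3/2}. \tag{A.11}$$

Take $\vartheta_j=a$ for all $j$. Under the modified $Q_0$, the total oscillation is at most $Ja/\sqrt n=O\{(n/J)^{1/2}\}=o(T_n)$. We conclude as in (ii). □

**Proof of Theorem 4.1.** The procedure is scale equivariant, so take $\sigma=1$. We omit the argument $b$ when $b=\beta$. For large $n$ we have $\int\psi=0$, $\int\psi^2\le\ell$ and $|\psi|\le(J\ell)^{1/2}$.

*Step 1: the bias is controlled by $J$ means.* Condition on part 0, and let $\mu=E\hat\mu_1$. By exchangeability, the conditional probability that a new $Y-X'\beta$ falls outside $[y_-,y_+]$ has expectation $O(1/n)$. Since $n\tau\to\infty$, it is at most $\tau/2$ with high probability. We work on this event.

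The variable $V_j=\sum_{k\ne j}h_k(W_k)+\epsilon$ is independent of $W_j$. Hence $E(R\mid W_j)=F_j\{h_j(W_j)\}$, where $F_j$ is bounded, nondecreasing and 1-Lipschitz, and

$$F_j'(x)=P(y_-\le x+V_j\le y_+)\quad\text{for almost all }x.$$

If $x$ lies between $h_j(\tau)$ and $h_j(1-\tau)$, then each of the events $\{h_j(W_j)\ge x\}$ and $\{h_j(W_j)\le x\}$ has probability at least $\tau$. By independence, $\tau\{1-F_j'(x)\}\le\tau/2$, so $F_j'(x)\ge1/2$.

Integration by parts gives $\mu_j=\int\Psi\,d(F_j\circ h_j)$. Since $F_j\circ h_j$ is monotone, there is no cancellation in this integral, and

$$\tfrac12\int_{(\tau,1-\tau)}d(t)^{1/2}|dh_j(t)|\le|\mu_j|\le\operatorname{osc}h_j .$$

Almost surely no $W_{ij}$ is a jump point of $h_j$. From (3.1) and (4.1) we therefore obtain

$$\max_k|v^{(k)\prime}\mathbf h|\le2\Lambda\|\mu\|_1/n . \tag{A.12}$$

*Step 2: honesty.* Condition also on part 1, and put $D=\|\mu-\tilde\mu\|^2$. The vectors $\hat\mu_2$ and $\hat\mu_3$ are independent with mean $\mu$. Their covariance matrices are at most $\varsigma I$, where $\varsigma=\rho^2\ell/\lfloor n/4\rfloor$. So $\hat D$ has mean $D$ and variance at most $2D\varsigma+J\varsigma^2$. Chebyshev's inequality at $\ell^{1/4}$ standard deviations shows that, with high probability,

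$$|\hat D-D|\le D/2+\rho^2J^{1/2}\ell^2/n . \tag{A.13}$$

Since $\|\mu\|_1\le\|\tilde\mu\|_1+(JD)^{1/2}$, (A.12) and (A.13) give $\max_k|v^{(k)\prime}\mathbf h|\le B(\beta)$. The normal approximation and the lower bound on $\hat\sigma$ from the proof of Theorem 3.1 still apply. Hence $b=\beta$ satisfies (4.2), or $U_n^\pm=\infty$, with probability at least $1-\alpha-o(1)$.

*Step 3: the size of $B(\beta)$.* Now suppose that the law lies in $\mathcal R(T_n)$. Then $\rho=O_P(\ell)$ and $\|\mu\|_1\le T_n$. By Bernstein's inequality, $\|\hat\mu_1-\mu\|_\infty\le\rho\ell^2/\sqrt n$ with high probability. On this event, $\tilde\mu_j$ lies between $0$ and $\mu_j$, and within twice the threshold of $\mu_j$. Therefore $\|\tilde\mu\|_1\le T_n$ and $D\le2T_n\rho\ell^2/\sqrt n$. By (A.13) and $J\le J_n^*/\ell^5$,

$$\sqrt nB(\beta)=O_P\big\{T_n(J/n)^{1/2}\ell^3+JT_n^{1/2}n^{-3/4}\ell^{9/2}+J^{5/4}n^{-1}\ell^5\big\}=o_P(1).$$

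*Step 4: other values of $b$.* Put $\Delta=\|b-\beta\|_1$. Replacing $\beta$ by $b$ changes $\rho$ and each $R_i$ by at most $2\Delta$.

Seginer [24] showed that the expected operator norm of a matrix with i.i.d. centred entries is at most a universal constant times the sum of its expected largest row norm and its expected largest column norm. With Bernstein's inequality for these norms, this shows that $(\psi(W_{ij}))$ has operator norm $O_P\{(n\ell)^{1/2}\}$. Hence each $\hat\mu_k$, and also $\tilde\mu$, changes by at most $O_P(\ell^{1/2})\Delta$ in Euclidean norm, uniformly in $b$.

Since $J/n\le n^{-1/5}\ell^{-5}$,

$$x_n:=\max_{k=2,3}\|\hat\mu_k-\tilde\mu\|\le D^{1/2}+O_P\{(J\ell^3/n)^{1/2}\}=O_P(n^{-1/10}\ell^{-1}).$$

Expanding $\hat D(b)$ and using $J\ell^3/n\le n^{-1/5}\ell^{-2}$, we find, uniformly in $b$,

$$B(b)\le B(\beta)+O_P(J\ell^3/n)\{\ell^{1/2}\Delta+(\ell^{1/2}\Delta x_n)^{1/2}\}\le o_P(n^{-1/2})+O_P(\ell^{-2})\Delta .$$

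As before, $\hat\sigma\to1$ in probability. By Lemma A.2 and the second line of (4.2), every admissible $b$ has $\Delta=O_P(\ell/\sqrt n)$, and therefore $B(b)=o_P(n^{-1/2})$, uniformly. The first line of (4.2) now gives

$$U_n^\pm-\beta_1\le v^{(1)\prime}\epsilon+z_\alpha\|v^{(1)}\|+o_P(n^{-1/2}).$$

Efficiency follows from Lemma A.2 as in the proof of Theorem 3.1. □

**Proof of Theorem 4.2.** By setting the surplus components to zero, we may assume that $J=\lfloor J_n^*\ell\rfloor\le n$. Fix $t$ and $\eta$, and use the construction (A.10)–(A.11). This time, draw the $\vartheta_j$ independently from a law $\Pi_1$ supported on $\{a\le|x|\le1\}$. Such laws exist because $T_n$ is bounded, which gives $a\ell\to0$.

The modified $Q_t$ is a mixture over $\mathcal P^\pm\cap\mathcal G$. Hence, under the modified $Q_0$, the event $\{U_n\ge t/\sqrt n\}$ has probability at least $1-\alpha-\eta-o(1)$. It suffices to choose $\Pi_1$ and a second law $\Pi_0$ with two properties:

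- substituting $\Pi_0$ for $\Pi_1$ changes the modified $Q_0$ by $o(1)$ in total variation;
- under $\Pi_0$, $\sum_j|\vartheta_j|/\sqrt n\le T_n$ with high probability.

Under the modified $Q_0$, the covariates are independent of $\vartheta$, and $\mathbf Y=n^{-1/2}\mathbf R\vartheta+\epsilon$ with $\mathbf R=(r(W_{ij}))$. This matrix has bounded, centred, i.i.d. entries, so $\|\mathbf R\|_{op}^2\le C_1n$ with high probability, for an absolute constant $C_1$. On that event, $\mathbf Y$ can be generated from $y\sim N(\vartheta,C_1^{-1}I)$ as

$$n^{-1/2}\mathbf Ry+N\{0,\ I-\mathbf R\mathbf R'/(C_1n)\}.$$

It is therefore enough to compare the two laws of $y$. Write $\varrho_x$ for the symmetric law on $\{-x,x\}$.

If $J_n^*=n^{4/5}$, take $\Pi_1=\varrho_a$ and $\Pi_0=\varrho_0$. The chi-squared divergence is $\cosh(C_1a^2)^J-1$. It tends to zero because $Ja^4\asymp n^4/J^5\to0$.

Otherwise $J_n^*=n^{3/4}T_n^{-1/2}$. Let $M=\lceil\ell\rceil$, and let

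$$L_k=\prod_{0\le i\le M,\ i\ne k}\frac{a^2M^2-i^2}{k^2-i^2},\qquad k=0,\dots,M,$$

be the Lagrange interpolation weights at $a^2$ for the nodes $(k/M)^2$. They sum to one. For large $n$ we have $aM<1$, so $L_0>0$ and, for $k\ge1$,

$$|L_k|\le\frac{a^2M^2}{k^2}\cdot\frac{2(M!)^2}{(M-k)!(M+k)!}\le\frac{2a^2M^2}{k^2}.$$

Define

$$\Pi_1\propto\varrho_a+\sum_{k\ge1}L_k^-\varrho_{k/M},\qquad\Pi_0\propto\sum_{k\ge0}L_k^+\varrho_{k/M}.$$

The two normalizing constants are equal and at least one, and $\Pi_1$ has the required support. By interpolation and symmetry, the two laws have the same moments up to order $2M+1$. The Hermite expansion of the normal likelihood ratio and the Cauchy–Schwarz inequality bound the $L_1$ distance between the two laws of $y_j$ by

$$2\Big(\sum_{k>2M}C_1^k/k!\Big)^{1/2}=o(1/n).$$

Summing over $j$ gives the first property. Finally, under $\Pi_0$,

$$E\sum_j|\vartheta_j|/\sqrt n\le2Jn^{-1/2}a^2M(1+\log M)=O(n^{3/2}J^{-2}\ell\log\ell)=o(T_n).$$

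Markov's inequality gives the second property. □
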